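# A Two-Thirds Law for Nonstationary Multi-armed Bandits with Recurring Concepts and Recurring Phase Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an abruptly changing Multi-armed Bandit (MAB) with $K$ arms, $B$ break-points and horizon $N$, reusing the rewards of recurring concepts does not by itself improve on the regret $\sqrt{KBN}$. This paper shows what is gained when the lengths of the phases recur too. We assume that the distinct means of each arm are $\varepsilon$-separated, that phases last at least $L$ rounds, and that their lengths fall, in any order, in $D$ unknown intervals of width $J$. No gap between arms is assumed. For fixed $\varepsilon$ and known parameters with $L\gtrsim J+K\log N$ and $\log N\lesssim D\le B\le N/(3L)$, the minimax regret is, up to logarithmic factors,

$$\min\Big\{\sqrt{KBN},\ \ KBD+B\sqrt{KDJ}+\sqrt{KDN}+\big(K^2DN^2/L\big)^{1/3}\Big\}.$$

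History can therefore change the order of the regret. When short phases are possible, the regret has a plateau at $N^{2/3}$ on which it does not depend on $B$. When phases can be as short as about $K/\log N$ rounds, recurrence saves at most logarithmic factors.

**Keywords:** Multi-Armed Bandit · Non-stationary MAB · Recurring Concepts · Minimax Regret

## 1 Introduction

In pricing and advertising, the rewards of the available options change abruptly, and the changes are often seasonal. Active MAB algorithms run a change detector and restart when it fires. Re et al. [17] proposed to keep what such restarts discard. Their BR-MAB algorithm estimates each past break-point and recovers old samples when an arm returns to an earlier mean. It helps in experiments, but the regret bound they prove has the same order as the bound without history.

Old rewards alone cannot improve this order. An arm that is not being played may become optimal at any time. Checking for this event costs $\sqrt{KBN}$ even if all possible mean vectors are known.

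However, the estimated break-points also record how long phases last. Working days, weekends and promotions have typical durations, even when they follow one another irregularly. A learner that knew these durations could check the other arms only when a change is due.

Learning the durations is difficult for two reasons. A break-point is located only between two checks, so the learner does not know exactly when the current phase began. Moreover, a short phase may begin and end between two checks, which invalidates the schedule without the learner noticing. Our contributions are:

- we design the Calendar MAB (CAL-MAB) algorithm, which reuses both rewards and break-points, and we bound its regret for separated concepts and $L\gtrsim J+K\varepsilon^{-2}\log N$, with no gap between arms (Theorem 1);
- we prove lower bounds that determine the minimax regret up to logarithmic factors in this range, for fixed $\varepsilon$ and $\log N\lesssim D\le B\le N/(3L)$, including the $N^{2/3}$ cost of short phases (Theorem 2 and Corollary 1);
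- we show that a minimum phase length of order $K$ is necessary, up to logarithmic factors, for any polynomial gain when $D\gtrsim\log N$ (Theorem 2(c)).

## 2 Related Works

Without structure on the changes, passive methods [1, 10] and active methods [6, 13] have regret bounds growing as $\sqrt{BN}$. The rate $\sqrt{KBN}$ is attainable, up to logarithms, without knowing $B$ [2]. Logarithmic bounds are available when every change affects all the arms [15], since changes then cannot hide.

A second group of works exploits the recurrence of states. Besides BR-MAB, it includes latent bandits [11] and methods for few distinct optimal arms [3, 18]. Their worst-case guarantees do not improve on the dependence $\sqrt{BN}$. Neither does the entropy bound of Min and Russo [14], once each phase carries a fresh random bit. Gafni et al. [9] replace the number of changes by the number of distinct values, for up to about $\sqrt N$ changes. They track a fully observed mean, so no exploration is needed.

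The works closest to ours in exploiting time concern periodic bandits [8, 16]. There the position in the period determines the rewards, or the comparator. Here each length is chosen freely, so the learner must keep locating break-points for the whole horizon.

Several ingredients have precedents. Scheduling checks according to a lifetime law is the inspection problem of Barlow et al. [4]. Our successive refinement of the clock resembles the zooming quantizers of [5]. The random audits follow label-efficient prediction [7], and the pairing of two arms is reminiscent of LUCB [12]. The first lower bound uses the hidden-window argument of [10].

## 3 Problem Formulation

There are $K\ge2$ arms $a_1,\dots,a_K$. At round $n\le N$, the learner pulls an arm $a_{i(n)}$ and observes an independent Bernoulli reward with mean $\mu_{i(n),n}$. The means are fixed in advance.

A *break-point* is a round at which the mean vector changes, and there are at most $B$ of them. They split the horizon into *phases*. All phases but the last are called *complete*. The dynamic pseudo-regret of a policy $\mathfrak U$ is

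$$\overline R_N(\mathfrak U)=\mathbb E\sum_{n=1}^N\Big(\max_i\mu_{i,n}-\mu_{i(n),n}\Big).$$

**Definition 1.** A *concept* is a pair formed by an arm and a value taken by its mean.

As in [17], concepts recur arm by arm, and the mean vector need never repeat. Fix $\varepsilon\in(0,1/2]$, an integer $L\le N$, and $J\ge0$.

**Assumption 1.** Two distinct values taken by the mean of the same arm differ by at least $\varepsilon$.

**Assumption 2.** Every complete phase lasts at least $L$ rounds.

**Assumption 3.** The lengths of the complete phases lie in a union of $D$ closed intervals of width $J$.

Assumption 1 strengthens the corresponding assumption of [17], which constrains only consecutive values. It implies that there are at most $2K/\varepsilon$ concepts. Different arms may be arbitrarily close. Assumption 2 is that of [17], with $L$ in place of their $KM$. Assumption 3 is the new one, and it is vacuous when $D=B$.

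The learner knows the parameters, but not the concepts, the intervals or the order of the phases. We denote by $R^*$ the infimum over policies of the largest regret over these environments.

## 4 The CAL-MAB Algorithm

Time is divided into *blocks* of $m$ rounds and *slots* of $w$ rounds, where

$$m=\lceil96\,\varepsilon^{-2}\ln N\rceil,\qquad w=4Km,\qquad T=\lfloor N/w\rfloor .$$

Each of the $T$ slots is used either for a *probe*, which identifies the current concept of every arm, or for *exploitation*. The leftover rounds are played arbitrarily. Ties, and inconsistencies caused by a failed confidence bound, are also resolved arbitrarily.

### 4.1 Recurrent Concepts Procedure

**Probes.** A probe consists of four *sweeps*, each of which plays every arm for one block. Let $e_1,\dots,e_4$ be the resulting vectors of averages. The probe returns $e_2$ if $\|e_1-e_3\|_\infty\le\varepsilon/2$, and $e_4$ otherwise.

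Each stored concept has a *prototype* and a confidence interval. Each returned coordinate is matched to a stored concept of that arm whose prototype is within $\varepsilon/2$. If there is none, a concept is created. Its prototype is this coordinate, and its interval has radius $\varepsilon/8$, clipped to $[0,1]$.

The $K$ concepts so obtained are *believed* until the next probe. A probe is a *detection* if it changes the believed concepts.

**Exploitation.** The *incumbent* is an arm whose believed concept has the largest lower confidence bound. Between probes, it is replaced only when strictly overtaken. The *challenger* is an arm whose believed concept has the largest upper confidence bound.

An exploitation slot consists of $K$ *cycles*. A cycle plays the incumbent for one block and then the challenger for three. The averages of blocks 1, 2 and 4 are compared with the believed prototypes.

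- If one of them is off by more than $\varepsilon/2$, an *alarm* is raised.
- Otherwise, block 3 is stored with the challenger's concept. If this concept now has $k$ stored blocks, its interval is intersected with the interval of radius $\varepsilon/(8\sqrt k)$ around their average.

### 4.2 Break-point Forecasting Procedure

The following quantities are measured in slots:

- $H$ is the least power of two that is at least $J/w+4$;
- $h$ is the least power of two that is at least $\min\{H,2\sqrt{DH}\}$;
- $U$ is the largest power of two that is at most $\min\{L/(4w),\max\{2h,\sqrt{T/D}\}\}$;
- $V=\max\{U,(TU/D)^{1/3}\}$.

Set $\gamma=U/V$. If $L\ge16J+64w$, then $4\le h\le U/2$. The *scales* are $v=h,2h,\dots,U/2$. Each scale has a radius $\rho_v=\max\{v,H\}$ and a *library* $\Lambda_v$ of measured lengths.

Consider a detection at slot $t$, and let $p$ be the previous probe. Its *uncertainty* is $h$ if the concept of the incumbent in place just before the probe has changed. Otherwise, it is the least power of two that is at least $\max\{h,t-p\}$.

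An *episode* consists of the slots after one detection, up to and including the next detection or slot $T$. It is *anchored* if the detection that opens it has uncertainty at most $U$.

**Algorithm 1** CAL-MAB

**Require:** $N,K,\varepsilon,D,J,L$

1. Set all libraries to $\emptyset$. Probe in slot 1 and count this as a detection. Set $o\leftarrow1$ and $u\leftarrow h$. Mark the episode as *audited* with probability $\gamma$.
2. For $t=2,\dots,T$, probe if any of the following holds, and exploit otherwise:
   - an alarm was raised in slot $t-1$;
   - $U$ divides $t$ and a fresh coin of bias $\gamma$ shows heads (*spot check*);
   - $U$ divides $t$ and the episode is audited;
   - $u\le U$, and some scale $v$ dividing $t$ and some $z\in\Lambda_v$ satisfy $|t-o-z|\le6\rho_v$ (*forecast*).
3. Whenever slot $t$ is a detection, with uncertainty $u'$:
   - if the episode was audited, add $\rho_v\lfloor(t-o)/\rho_v\rfloor$ to $\Lambda_v$ for every scale $v\ge\max\{u,u'\}/2$;
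   - set $o\leftarrow t$ and $u\leftarrow u'$;
   - if $u\le U$, mark the new episode as audited with probability $\gamma$.

Only audited episodes feed the libraries, because their probes are too close together for a phase to hide between them.

### 4.3 Regret Analysis

**Theorem 1.** *Under Assumptions 1–3, with $1\le D\le B$ and $L\ge16J+64w$,*

$$\overline R_N(\text{CAL-MAB})\le C\Big(wBD\ln N+B\sqrt{wDJ}+\sqrt{wDN}+\big(w^2DN^2/L\big)^{1/3}\Big),$$

*where $C$ is an absolute constant and $w=O(K\varepsilon^{-2}\ln N)$. The algorithm does not use $B$.*

*Proof.* See Appendix A.

The first two terms pay for checking the candidate lengths in every phase. The last two pay for learning the lengths and the concepts, and they do not grow with $B$.

Two facts drive the proof. First, a phase of known length halves the uncertainty of the clock, down to $h$, so localization errors do not accumulate. Second, losing the clock costs about $V$ slots in total, apart from concept learning, however many break-points occur before it is recovered. The reason is that a change of the incumbent is seen at once and restores the clock. Until then, the incumbent's lower bound can only rise, and by at most one.

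## 5 Lower Bounds

Let $\lambda=\log_2N+2$.

**Theorem 2.** *Let $2\le D\le B$ and $N\ge3B\max\{K,L\}$. There is an absolute constant $c>0$ such that the following bounds hold, even if the learner knows all the concepts.*

*(a) If $L\ge64K$, then $R^*\ge c\min\{\sqrt{KBN},\ KBD+B\sqrt{KDJ}+\sqrt{KDN}\}$.*

*(b) If $L\ge64K$ and $D\ge2\lambda+4$, then $R^*\ge c\lambda^{-1/2}\min\{\sqrt{KBN},\ (K^2DN^2/L)^{1/3}\}$.*

*(c) If $L\le(K-1)/(8\lambda)$ and $D\ge2\lambda+4$, then $R^*\ge c\lambda^{-1/2}\sqrt{KBN}$.*

*Proof.* See Appendix B.

In part (b), a phase of secret length is followed by logarithmically many phases whose lengths encode a random number in binary. The next important change then occurs at a time independent of the secret. Learning the secret requires catching one of a few very short phases.

### 5.1 Minimax Regret

**Corollary 1.** *Fix $\varepsilon$. If $L\ge16J+64w$ and $2\lambda+4\le D\le B\le N/(3L)$, then, up to factors polylogarithmic in $N$,*

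$$R^*\asymp\min\Big\{\sqrt{KBN},\ KBD+B\sqrt{KDJ}+\sqrt{KDN}+\big(K^2DN^2/L\big)^{1/3}\Big\}.$$

*If in addition $L\ge\sqrt{KN/D}$, the condition $D\ge2\lambda+4$ can be replaced by $D\ge2$.*

*Proof.* Exp3.S, tuned with $B$, has expected regret $O(\sqrt{KBN\ln(KN)})$ against any arm sequence with at most $B$ switches [1, Section 8]. The better of Exp3.S and CAL-MAB gives the upper bound. Parts (a) and (b) of Theorem 2 give the lower bound. If $L\ge\sqrt{KN/D}$, the last term is at most $\sqrt{KDN}$, so part (a) suffices. ∎

### 5.2 Toy Example

Take $K$ and $\varepsilon$ constant, $J=0$, $D=\lceil2\lambda+4\rceil$ and $D\le B\le N/(192w)$. Up to logarithmic factors, the minimax regret is as follows.

| Number of break-points | Arbitrary lengths | Recurring lengths, $L=64w$ | Recurring lengths, $L=\lfloor N/(3B)\rfloor$ |
|---|---|---|---|
| $B\le N^{1/3}$ | $\sqrt{BN}$ | $\sqrt{BN}$ | $\sqrt N$ |
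| $N^{1/3}\le B\le N^{2/3}$ | $\sqrt{BN}$ | $N^{2/3}$ | $\sqrt N+B$ |
| $B\ge N^{2/3}$ | $\sqrt{BN}$ | $B$ | $B$ |

## 6 Conclusion and Future Works

History improves the order of the regret when both concepts and phase lengths recur, and the shortest possible phase determines by how much. Our bounds are not claimed to be tight in $\varepsilon$, or for short phases with fewer than logarithmically many lengths. They also leave open the range $(K-1)/(8\lambda)<L<16J+64w$. A further question is whether the same rates are attainable without knowing $D$, $J$ and $L$.

## A Proof of Theorem 1

### A.1 Removing the Noise

Call a block, sweep or slot *clean* if the mean vector is constant on it. Since $L\ge64w$, a slot contains at most one break-point.

Draw in advance a table of independent rewards, one for each arm and round. Independently, draw for each concept a stack of i.i.d. rewards with its mean. Rewards are read from the table, with one exception. If a cycle passes its three comparisons and the challenger's mean is constant on block 3, that block uses the next $m$ entries of the corresponding stack. This gives the correct law, because the arms of a cycle are fixed at its start and the comparisons do not involve block 3.

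Let $\mathcal G$ be the event that both of the following hold:

- for every arm and block, the table average is within $\varepsilon/8$ of its expectation;
- for every stack and $k\le N/m$, the average of the first $km$ entries is within $\varepsilon/(8\sqrt k)$ of its expectation.

There are at most $3KN/(\varepsilon m)\le N^2$ conditions. By Hoeffding's inequality, each fails with probability at most $2e^{-m\varepsilon^2/32}\le2N^{-3}$. Hence $\mathcal G^c$ contributes at most 2 to the regret.

**From now on, fix a table and stacks in $\mathcal G$.** Expectations are over the algorithm's coins.

A probe always returns a clean sweep. If sweep 2 is not clean, sweeps 1 and 3 lie in consecutive phases, so $\|e_1-e_3\|_\infty\ge3\varepsilon/4$ and sweep 4 is returned. If sweep 4 is not clean, then $\|e_1-e_3\|_\infty\le\varepsilon/4$ and sweep 2 is returned.

Every prototype is therefore within $\varepsilon/8$ of its value. A block on which the arm's mean is constant has an average within $\varepsilon/4$ of the prototype of its own concept, and at least $3\varepsilon/4$ from that of any other concept of the arm. All comparisons on such blocks are thus correct.

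For every slot $t$, let $y_t$ be the mean vector on the sweep that a probe at $t$ would return. A probe at $t$, following a probe at $p$, is a detection exactly when $y_t\ne y_p$.

A *run* is a maximal interval of slots on which $y$ is constant. All runs but the last are *complete*. The run of a phase beginning at round $b$ starts at slot $\lceil b/w\rceil$ or the next one. A complete run coming from a phase of length $\ell$ therefore has length within 2 of $\ell/w$. It follows that:

- complete runs have length at least $L/w-2\ge2U$;
- their lengths lie in $D$ intervals of width $H$;
- there are at most $B+1$ runs, and each contains at most one detection.

### A.2 Arm Selection

An exploitation slot $t$ is *fresh* if $y_t=y_p$, where $p$ is the last probe, and *stale* otherwise. It is *regular* if it is clean and raises no alarm. A clean fresh slot is regular.

Let $f_t\in[0,1]$ be the incumbent's lower bound at the end of slot $t-1$, and set $g_t=(\max_i y_t(i)-f_t)_+$. For a regular slot, let $\delta_t$ be the width of the challenger's interval at the start of a cycle, averaged over the $K$ cycles. The *cost* of a slot is its regret divided by $w$, so it is at most 1.

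**Lemma 1.** *On every stored block, the challenger's mean equals its believed value, and all confidence intervals are valid. Moreover:*

*(i) a regular slot costs at most $g_t+\delta_t$;*

*(ii) a fresh regular slot costs at most $2\delta_t$ and satisfies $\max_i y_t(i)\le f_{t+1}+\delta_t$;*

*(iii) every set $\mathcal S$ of regular slots satisfies $\sum_{t\in\mathcal S}\delta_t\le\sqrt{|\mathcal S|}$.*

*Proof.* Suppose the challenger's mean takes a value other than the believed one at some round of block 3. The mean changes at most once in the slot, so it has this value throughout block 2 or throughout block 4. An alarm is then raised. Thus the stored blocks of a concept form a prefix of its stack, and the intervals are valid.

Consider a cycle of a regular slot. Let $f$ be the incumbent's lower bound and $\delta$ the challenger's width, so that $f_t\le f\le f_{t+1}$. Both arms have their believed means, and the incumbent's is at least $f$. The challenger's upper bound is at least $f$, so its mean is at least $f-\delta$. This proves (i).

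The challenger's lower bound is at most $f$, so every believed value is at most $f+\delta$. Averaging over the cycles proves (ii).

The $j$-th storing cycle of a concept starts with width at most

$$\frac{\varepsilon}{4\sqrt{\max\{j-1,1\}}}\le\frac{\varepsilon}{\sqrt{8j}}.$$

Any $k$ such cycles have total width at most $\varepsilon\sqrt{k/2}$. The set $\mathcal S$ contains $K|\mathcal S|$ storing cycles, spread over at most $2K/\varepsilon$ concepts. By Cauchy–Schwarz, their total width is at most $K\sqrt{\varepsilon|\mathcal S|}$. This proves (iii). ∎

**Lemma 2.** *If a detection at $t$ has uncertainty $u$, the run containing $t$ starts in $(t-u,t]$.*

*Proof.* The case $t=1$ is clear. Otherwise the run starts after the previous probe $p$. This settles every case except the one where $p<t-2$ and the concept of the incumbent $a_i$ has changed.

In this case, slots $t-2$ and $t-1$ are exploitation slots, and slot $t-2$ raised no alarm. We claim that $a_i$ had its believed mean at some round of these two slots. If it became the incumbent during them, it did so after a storing cycle, and Lemma 1 applies. Otherwise it passed $K\ge2$ comparisons in slot $t-2$, at least one of them on a clean block.

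The phase of $y_t$ begins after that round. Its run therefore starts no earlier than $t-2>t-h$. ∎

### A.3 Keeping the Clock

A length $d$ is *known at scale $v$* if $|z-d|<3\rho_v$ for some $z\in\Lambda_v$.

Consider an anchored episode whose opening detection lies in a complete run of length $d$. Its *level* $\nu$ is the least scale such that $d$ is known at all scales $v\ge\nu$ when the episode starts. If there is no such scale, set $\nu=U$.

The episode is *missed* if $\nu=U$ and it is not audited. All other anchored episodes are *tracked*. This includes an anchored episode opened in the last run, which has no stale slots. Let $X$ be the number of missed episodes.

**Lemma 3.** *Consider a tracked episode opened in a complete run, with uncertainty $u$ and level $\nu$. Let $u^*=\max\{\nu,u/2\}$. The episode has at most $u^*$ stale slots. If it ends with a detection, that detection lies in the next run and has uncertainty at most $u^*$.*

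*Proof.* Let $o$ be the opening detection, $e$ the first slot of the next run, and $v=u^*$. Let $t^-<e\le t^+$ be consecutive multiples of $v$.

If $\nu=U$, the episode is audited, and it schedules all multiples of $v=U$.

If $\nu<U$, then $v$ is a scale, and some $z\in\Lambda_v$ satisfies $|z-d|<3\rho_v$. Lemma 2 and $u\le2v$ give $|e-o-z|<5\rho_v$. Both $t^-$ and $t^+$ then satisfy the forecast condition.

No detection occurs in $(o,e)$. Hence, in both cases, the last probe before $e$ is at or after $t^-$. The first probe from $e$ onward is at or before $t^+$, unless the horizon ends first. Since $t^+<e+U$, this probe lies in the next run and is a detection. The two probes are at most $v$ slots apart. ∎

**Lemma 4.** *Every library has at most $7D$ elements, and $\mathbb EX\le8D/\gamma$. The expected number of stale slots in tracked episodes is at most $h(2B+3)+40DV$.*

*Proof.* Consider an audited episode running from a detection $o$ to a detection $t$, with uncertainties $u$ and $u'$. Let $d$ be the length of the run containing $o$. Lemmas 2 and 3 give $|t-o-d|<\max\{u,u'\}$.

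An entry added to $\Lambda_v$ is therefore at distance less than $2v+\rho_v\le3\rho_v$ from $d$. The entries are multiples of $\rho_v$ lying in $D$ open intervals of width at most $7\rho_v$. Hence $|\Lambda_v|\le7D$.

Call an anchored episode opened in a complete run *informative* if $\nu\ge\max\{u,2h\}$. Suppose such an episode is audited and ends with a detection. Lemma 3 gives $\max\{u,u'\}\le\nu$, so the update makes $d$ known at scale $\nu/2$. By the definition of $\nu$, it was not known at that scale before, so $\Lambda_{\nu/2}$ gains an element.

Allowing for the last episode, at most $7D+1\le8D$ informative episodes of each level are audited. The level, and whether the episode is informative, are determined before its audit coin is tossed. The expected number of informative episodes of each level is thus at most $8D/\gamma$.

Missed episodes are informative of level $U$, which gives the bound on $\mathbb EX$. The sum $\Sigma$ of the levels of all informative episodes satisfies $\mathbb E\Sigma\le(8D/\gamma)\,2U=16DV$.

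Let $A$ be the sum of $u$ over anchored episodes. Let $A^*$ be the sum of $u^*$ over tracked episodes opened in complete runs. An informative episode has $u^*=\nu$, and any other has $u^*\le u/2+h$. Therefore

$$A^*\le A/2+h(B+1)+\Sigma .$$

Each anchored episode other than the first either directly follows a tracked episode, or is the first anchored episode after a missed one. By Lemma 3,

$$A\le h+A^*+UX .$$

Together these give $A^*\le h(2B+3)+UX+2\Sigma$. Taking expectations and applying Lemma 3 completes the proof. ∎

### A.4 Losing the Clock

A *lost period* consists of a missed episode and the unanchored episodes that directly follow it. There are $X$ lost periods. By Lemma 3, every slot after the first belongs to a tracked episode or to a lost period.

Within a lost period, $f_t$ is nondecreasing. Indeed, exploitation only raises lower bounds. A probe that keeps the incumbent's concept cannot reduce the largest lower bound. A probe that changes this concept has uncertainty $h$ and ends the period.

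**Lemma 5.** *The sum $G$ of $g_t$ over the stale slots of lost periods satisfies*

$$\mathbb EG\le6V\,\mathbb EX+6\sqrt{TV/U}+2U(\mathbb EX+1).$$

*Proof.* Let $\mathcal T$ be the set of multiples $t$ of $U$ that belong to a lost period and whose *cell* $[t,t+U)$ lies within one run. We first show that

$$G\le3U\sum_{t\in\mathcal T}g_t+2U(X+1).\tag{1}$$

A lost period has no stale slots in the run of its opening detection. It meets each later run in an initial segment, on which $g_t$ is nonincreasing. A last run shorter than $2U$ contributes at most $2U$ to $G$.

For any other such run, let $a$ be its first slot and $t_0$ its first multiple of $U$. The cell of $t_0$ lies in the run. There are two cases.

- The period ends before $t_0$. The run then contributes at most $U$, and this happens at most once per period.
- The period contains $t_0$, so $t_0\in\mathcal T$. The slots before $t_0$ contribute at most $U(g_{t_0}+f_{t_0}-f_a)$, and the increments $f_{t_0}-f_a$ sum to at most 1 per period. Charge each remaining slot to the latest element of $\mathcal T$ at or before it. Each element receives at most $2U$ slots.

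This proves (1).

Let $\chi_t$ be the indicator of a spot check at $t$. Take $t\in\mathcal T$ with $\chi_t=1$. If this probe ends the period, use $g_t\le1$. This happens at most $X$ times.

Otherwise the whole cell lies in the period, and all its exploitation slots are fresh. Among the slots after $t$, only the last can fail to be clean, so no alarm triggers a probe among them. All other probes occur at multiples of $h\ge4$. The cell thus has at least $3U/4-1\ge U/2$ regular slots. Averaging Lemma 1(ii) over them gives

$$g_t\le f_{t+U}-f_t+\frac2U\sum_{s\text{ regular in the cell}}\delta_s .$$

The cells are disjoint, and the increments of $f$ sum to at most 1 per period. With $P=\sum_t\chi_t$, Lemma 1(iii) yields

$$\sum_{t\in\mathcal T}\chi_tg_t\le2X+2\sqrt{P/U}.$$

Both $g_t$ and the event $t\in\mathcal T$ are determined before the coin $\chi_t$ is tossed. Also $\mathbb EP\le\gamma T/U=T/V$. Hence

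$$\gamma\,\mathbb E\sum_{t\in\mathcal T}g_t\le2\,\mathbb EX+2\sqrt{T/(UV)} .$$

Substituting into (1), with $U/\gamma=V$, proves the lemma. ∎

### A.5 Summing the Costs

We charge 1 to every slot that is not regular. These slots are counted as follows.

- At most $B$ slots are not clean.
- A clean slot with an alarm is stale and is followed by a probe, so each run has at most one. Hence at most $2B+1$ slots raise an alarm, and at most as many probes are triggered by alarms.
- The expected number of spot checks is at most $T/V$.
- An audit opened in a run of length $d$ uses at most $d/U+2$ probes. The expected total is at most $T/V+2(B+1)$.
- An episode has at most $\sum_v7D\cdot13\rho_v/v\le91D(\log_2N+2H/h)$ forecast probes.

By the choice of $h$, we have $h\le4\sqrt{DH}$ and $DH/h\le D+\sqrt{DH}$.

By Lemma 1, the regular slots cost at most $2\sqrt T+G$, plus the number of stale slots in tracked episodes. We apply Lemmas 4 and 5, together with

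$$\sqrt T\le\sqrt{TV/U}\le T/V+V^2/U .$$

The expected total cost is then

$$O\Big(BD\ln N+B\sqrt{DH}+\frac TV+\frac{DV^2}U\Big).$$

If $U^2\le T/D$, each of the last two terms equals $(T^2D/U)^{1/3}$. Since $U\ge\frac12\min\{L/(4w),\sqrt{T/D}\}$, this is $O\big((T^2Dw/L)^{1/3}+\sqrt{DT}\big)$.

If $U^2>T/D$, then $V=U=2h$. The last two terms sum to at most $\sqrt{DT}+2Bh$, because $D\le B$.

Finally, multiply by $w$ and use $T\le N/w$ and $H\le2J/w+8$. Adding $w+2$ for the leftover rounds and for $\mathcal G^c$ proves Theorem 1. ∎

## B Proof of Theorem 2

Arm $a_1$ always has mean $1/2$. Each of the other $K'=K-1$ arms is either *dark*, with mean 0, or *lit*, with mean 1. At most one arm is lit at a time. Assumption 1 holds. Pulling a dark arm costs at least $1/2$ in regret, and so does failing to pull a lit arm.

The environment is a random sequence of *trials*, followed by a final dark phase. It suffices to bound the regret averaged over this sequence. We tell the learner when each trial starts. We also fix its internal randomness and the rewards of $a_1$, so that it is deterministic.

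The *blank path* of a trial is the sequence of pulls the learner would make if all arms other than $a_1$ kept returning 0 and no new trial began. The learner follows this path until it first pulls a lit arm or the trial ends.

### B.1 Part (a)

Take an integer $Y$ with $1\le Y\le B/2$, and set $\ell=\lfloor N/(3Y)\rfloor\ge L$. Take an integer $Q\ge2$ with $KQ^2\le\ell$.

In each of $Y$ trials, draw $j\in\{0,\dots,Q-1\}$ and an arm $a\ne a_1$, uniformly and independently. The trial is dark for $\ell+jKQ$ rounds, and then $a$ is lit for $\ell$ rounds. The trials fit in the horizon and use at most $B$ break-points.

Let $z=\lfloor K'Q/2\rfloor\ge KQ/6$, and consider the first $z$ pulls of arms other than $a_1$ on the blank path. Each of them hits the lit arm within its first $KQ$ lit rounds for at most one pair $(j,a)$. With probability at least $1/2$, none of them does.

In that case, the learner either misses the lit arm for $KQ\ge z$ rounds, or pulls dark arms $z$ times before finding it. The expected regret over all trials is thus at least $Yz/4\ge YKQ/24$. We apply this bound twice.

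First, take $Y=\lfloor B/2\rfloor$ and

$$Q=\Big\lfloor\min\big\{\sqrt{\ell/K},\ \max\{D,\sqrt{DJ/K}\}\big\}\Big\rfloor\ge2 .$$

The phase lengths take at most $Q$ values, all in an interval of width $KQ^2$. Either $Q\le D$ or $KQ^2\le DJ$, so Assumption 3 holds. This gives

$$R^*\ge c\min\{\sqrt{KBN},\ KBD+B\sqrt{KDJ}\}.$$

Second, take $Y=\lfloor D/2\rfloor$ and $Q=\lfloor\sqrt{\ell/K}\rfloor$. There are at most $Y+1\le D$ distinct lengths, so

$$R^*\ge c\sqrt{KDN}.\tag{2}$$

The two bounds together prove (a).

### B.2 Part (b)

**Parameters.** Let $S=\lfloor D/2\rfloor$ and

$$Y_0=\min\Big\{\frac B{2\lambda S},\ \Big(\frac{KN}{12SL^2\lambda^2}\Big)^{1/3}\Big\}.$$

Substituting $Y_0$ shows that it suffices to prove $R^*\ge c\sqrt{KNSY_0}$. If $Y_0<1$, this follows from (2).

Otherwise, let $Y=\lfloor Y_0\rfloor$. Let $Q=2^q$ be the largest power of two that is at most $N/(6LSY)$. This ratio is at least $\lambda$, so $Q\ge2$. Also $q+2\le\lambda$. Define

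$$\omega=\big\lfloor\sqrt{KQ/L}\big\rfloor,\qquad z=\big\lfloor K'QY/(8\omega)\big\rfloor .$$

Since $QL>N/(12SY)$, we have $KQ/L\ge Y^2\lambda^2$. Using also $K\le QL$ and $KQL\ge256$, we obtain

$$Y(q+1)\le\omega\le Q,\qquad\min\{z,\omega LY\}\ge Y\sqrt{KQL}/32.\tag{3}$$

**Construction.** A *tick* is $L$ rounds. There are $S$ *stages* of $Y$ trials each. Each stage has an independent secret $\sigma$, uniform on $\{0,\dots,Q-1\}$. Each trial independently draws a fair coin, a uniform arm $a\ne a_1$, and a uniform $\xi\in\{0,\dots,Q-1\}$.

On tails, the trial is *empty*. It is dark for $5Q$ ticks, and then $a$ is lit for $Q$ ticks.

On heads, write $r=Q+\xi-\sigma=\sum_{k=0}^qr_k2^k$ in binary. The trial has $q+2$ dark phases, whose lengths in ticks are

$$1+\sigma,\quad1+r_0,\quad1+2r_1,\quad\dots,\quad1+2^qr_q .$$

Each is followed by a phase in which $a$ is lit. The first $q+1$ lit phases last one tick and are called *markers*. The last one lasts $Q$ ticks and is called the *target*.

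For $k=0,\dots,q+1$, lit phase $k$ starts after $\sigma+(r\bmod2^k)+2k+1$ ticks. This has two consequences.

- The target starts after $Q+\xi+2q+3$ ticks, independently of $\sigma$. It ends within $5Q$ ticks of the start of the trial.
- For $k\le q$, the residue $r\bmod2^k$ is uniform given $\sigma$, and hence independent of $\sigma$. Each marker therefore occupies any given tick with probability at most $1/Q$.

A trial lasts at most $6Q$ ticks and uses at most $2\lambda$ break-points. The constraints on $N$, $B$ and $L$ thus hold. There are at most $S+q+4\le D$ distinct lengths, so Assumption 3 holds.

**Regret in one stage.** Condition on everything before the stage. Let the *truncated learner* follow the given policy until it has pulled dark arms $z$ times in this stage, and play $a_1$ afterwards. Run it in the *erased environment*, in which the markers of the stage are made dark.

In this run, the blank path of trial $j$ depends only on the coins, arms and values $\xi$ of earlier trials. It is independent of $\sigma$ and of the draws of trial $j$.

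Let $n_j$ be the number of pulls of arms other than $a_1$ in the first $5Q$ ticks of this path. With probability $1/2$ the trial is empty, and all these pulls are made on dark arms. Hence $\sum_j\mathbb En_j\le2z$.

Let $\mathcal M$ be the event that some pull of this run falls on an erased marker, that is, on arm $a$ during a marker's tick. Markers precede the target, so such a pull lies on the blank path. By (3),

$$\mathbb P(\mathcal M)\le\sum_j\mathbb En_j\cdot\frac12\cdot\frac{q+1}{K'Q}\le\frac{Y(q+1)}{8\omega}\le\frac18.\tag{4}$$

A target is *caught* if its arm is pulled during its first $\omega$ ticks. The first such pull also lies on the blank path. The expected number of caught targets is therefore at most

$$\sum_j\mathbb En_j\cdot\frac12\cdot\frac{\omega}{K'Q}\le\frac Y8 .$$

The expected number of targets is $Y/2$. The number $Z\le Y$ of uncaught targets thus satisfies

$$\mathbb E[Z\mathbf 1_{\mathcal M^c}]\ge\frac Y2-\frac Y8-\frac Y8=\frac Y4 .$$

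On $\mathcal M^c$, the truncated learner behaves identically in the true and erased environments. If it reaches the truncation, the original policy has regret at least $z/2$ in the stage. If it does not, the two learners coincide and the regret is at least $\omega LZ/2$.

In both cases, the regret is at least $\frac{Z}{2Y}\min\{z,\omega LY\}$. By (3), the expected regret of the stage is at least $Y\sqrt{KQL}/256$. Summing over the stages and using $QL>N/(12SY)$ gives

$$R^*\ge\frac1{256}\sqrt{KNSY/12}.\tag{5}$$

Since $Y\ge Y_0/2$, this proves (b).

### B.3 Part (c)

Use the same construction with $Y=1$, $S=\lfloor B/(2\lambda)\rfloor\ge1$, and $\sigma=0$ in every stage. Define $Q$, $\omega$ and $z$ as before. There are at most $q+4\le D$ distinct lengths.

Here $QL>N/(12S)\ge N/(3B)\ge K$ and $K>16L$. Hence $Q\ge2$, $1\le\omega\le Q$ and $KQL\ge256$, so the second inequality of (3) still holds.

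The lower bound $\omega\ge Y(q+1)$ and the randomness of $\sigma$ were used only in (4), which we replace as follows. The markers of a stage occupy at most $(q+1)L$ rounds. Their arm is uniform and independent of their times and of the blank path. Therefore

$$\mathbb P(\mathcal M)\le(q+1)L/K'\le1/8 .$$

The rest of the argument is unchanged, and (5) gives $R^*\ge c\sqrt{KBN/\lambda}$. ∎
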